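\documentclass[conference,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\bl}{\bar\lambda}
\newcommand{\Rg}{R_{\mathrm{gen}}}
\newcommand{\Rav}{R_{\mathrm{av}}}

\title{Broadcast Function Computation for Almost All Pairs of Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An encoder observes two correlated memoryless sources $X$ and $Y$ and sends one message to two decoders. The first decoder knows $X$ and wants $f(X,Y)$, and the second knows $Y$ and wants $g(X,Y)$. Let $N$ be the product of the sizes of the two source alphabets and the two output alphabets. For every source distribution, we give an explicit formula that determines the optimal broadcast rate to within $3\log\log N+5$ bits for all but a fraction $1/N$ of the pairs $(f,g)$. For these pairs, the single letter achievable rate of Ravi and Dey is optimal to within the same gap. For independent uniform sources on $m$ letters and almost all functions with $2\le k\le m$ values, the optimal rate is asymptotic to $\min\{2\log k,\frac12\log(mk)\}$. The converse covers nonlinear codes of every block length, and it rests on a new tensorization inequality for nonnegative matrices. We also show that the single letter rate is exactly optimal for symmetric problems in which each decoder needs help for at most one value of its side information. In particular, the ternary AND/OR problem left open by Sun and Jafar has optimal rate $4/9$ bits.
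\end{abstract}

\section{Introduction}

We study a noiseless broadcast network with complementary side information. The pairs $(X_i,Y_i)$ are i.i.d. with distribution $p$. An encoder sees $(X^n,Y^n)$ and sends a single message. Decoder~1 must recover $Z_{1i}=f(X_i,Y_i)$, $i=1,\ldots,n$, from the message and $X^n$. Decoder~2 must recover $Z_{2i}=g(X_i,Y_i)$ from the message and $Y^n$. The question is to find the least rate $R^*$ at which this is possible.

When $Z_1=Y$ and $Z_2=X$, the answer is $\max\{H(Y|X),H(X|Y)\}$ \cite{WWW}. Ravi and Dey \cite{RD} posed the problem for general functions. They showed that the cut-set bound $\max\{H(Z_1|X),H(Z_2|Y)\}$ is tight for binary sources and for a class of `compatible' functions, and they gave a single letter achievable rate $R_I$ for all functions. An expression of the same form was proposed for lossy complementary delivery in \cite{KU}; that problem is treated as open in \cite{TGK}. Sun and Jafar \cite{SJ} solved the case of linear side information and linear demands. They also showed that joint entropies do not determine the rate in the nonlinear case, and they singled out a problem with two ternary sources as open. Single letter solutions are known when the side information or the demands are degraded \cite{HB,BZ}. Graph theoretic bounds for nonlinear demands and any number of decoders are given in \cite{MKS}.

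These exact results use structure that a typical pair of functions does not have. We determine the rate for typical pairs. At each source symbol, the encoder can serve both decoders by describing any one of
\[
(Z_1,Z_2),\qquad (X,Z_1),\qquad (Y,Z_2),\qquad (X,Y).
\]
The best mixture of these four descriptions gives an explicit rate $\Rg$, which depends only on $p$ and on the sizes of the output alphabets. Our main result is that, for every $p$ and almost all $(f,g)$, no code of any block length improves on $\Rg$ by more than $3\log\log N+3$ bits. Here $N$ is the product of the four alphabet sizes, and $\Rg$ itself can be of order $\log N$. We make no symmetry or independence assumption on the sources. When the conditional information densities of the sources grow faster than $\log\log N$, we also show that $R^*/\Rg\to1$ for almost all functions, including Boolean ones.

Next we turn to exact rates. We show that $R^*=R_I$ for symmetric problems in which each decoder needs the message for at most one value of its side information. This settles the ternary problem of \cite{SJ}. We do not claim that $R^*=R_I$ for every pair of functions.

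Typical instances have been studied before for linear computation broadcast \cite{YJ} and for computation over multiple access channels \cite{KND}. In our problem the functions are drawn once, and the block length then tends to infinity. The converse is therefore a direct product theorem for a two-prover game. For uniform sources and fixed output alphabets, such a theorem can be obtained from discrepancy \cite{LSS}. We need the correct exponent for all alphabet sizes and all sources. Following Dinur and Steurer \cite{DS}, we use mixed norms of nonnegative matrices. The new step is Lemma~\ref{lem:tensor}, which bounds all tensor powers of a matrix using a one-sided, single letter comparison with a matrix that does not depend on the function values.

Section~\ref{sec:problem} sets up the problem and the notation. The results are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}.

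\section{Problem formulation and definitions}
\label{sec:problem}

\subsection{Problem formulation}

The alphabets $\cX,\cY,\cZ_1,\cZ_2$ are finite, and each has at least two letters. The marginals of $p$ are positive, and $S_{XY}$ is the support of $p$. Logarithms are to base $2$, except for $\ln$. We write
\[
k_j=|\cZ_j|,\qquad a=\log k_1,\qquad b=\log k_2,\qquad N=|\cX|\,|\cY|\,k_1k_2\ge16 .
\]
A code of length $n$ and rate $R$ has an encoder $\phi:\cX^n\times\cY^n\to\mathcal M$, where $|\mathcal M|\le 2^{nR}$, and decoders
\[
\psi_1:\mathcal M\times\cX^n\to\cZ_1^n,\qquad \psi_2:\mathcal M\times\cY^n\to\cZ_2^n .
\]
Let $P_e^{(n)}$ be the probability that at least one decoder outputs a wrong sequence. The optimal rate $R^*$ is the infimum of the rates at which $P_e^{(n)}\to0$ is possible. Variable length codes with zero error have the same optimal rate, because the encoder can detect a decoding error in advance and send the function values uncoded \cite[Theorem~1]{SJ}. All our rate results thus hold under both criteria.

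By a \emph{random pair} $(f,g)$ we mean one chosen uniformly among all pairs of maps $f:\cX\times\cY\to\cZ_1$ and $g:\cX\times\cY\to\cZ_2$. The code may depend on $(f,g)$.

\subsection{Graph theoretic definitions}

\begin{definition}[\cite{RD}]
The \emph{modified rook's graph} $G$ has vertex set $S_{XY}$. Its edges join $(x,y)$ to $(x,y')$ when $f(x,y)\ne f(x,y')$, and $(x,y)$ to $(x',y)$ when $g(x,y)\ne g(x',y)$.
\end{definition}

A finite random variable $U$ is \emph{admissible} if the support of $(X,Y)$ given each value of $U$ is an independent set of $G$. Equivalently, $H(Z_1|U,X)=H(Z_2|U,Y)=0$. Define
\begin{align}
R_I&=\min_U\ \max\{I(Y;U|X),\,I(X;U|Y)\},\label{eq:RI}\\
\Rav&=\min_U\ \tfrac12\big[I(Y;U|X)+I(X;U|Y)\big],
\end{align}
where $U$ is admissible. By data processing, it suffices to let $U$ range over the independent sets themselves. It is shown in \cite[Theorem~3(ii)]{RD} that $R^*\le R_I$.\footnote{We use only this half of that statement. The lower bound printed there does not involve $f$ or $g$, and it fails for constant functions.}

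\begin{definition}
A letter $x$ is \emph{active} if $G$ has an edge in row $x$, and a letter $y$ is active if $G$ has an edge in column $y$. The problem is \emph{symmetric} if, for some bijection $\pi:\cX\to\cY$, the map $(x,y)\mapsto(\pi^{-1}(y),\pi(x))$ preserves $p$ and is an automorphism of $G$.
\end{definition}

\begin{example}
\label{ex:ternary}
In the ternary AND/OR problem \cite[Section~2.4.4]{SJ}, $X$ and $Y$ are independent and uniform on $\{0,1,2\}$, and
\[
f(x,y)=\one\{(x,y)\ne(0,0)\},\qquad g(x,y)=\one\{(x,y)=(1,1)\}.
\]
Only $x=0$ and $y=1$ are active. The problem is symmetric, with $\pi$ exchanging $0$ and $1$. Its cut-set bound is $\frac13\log3-\frac29\approx0.306$.
\end{example}

\subsection{The generic rate}

On $S_{XY}$, let $\imath_1(x,y)=-\log p(y|x)$ and $\imath_2(x,y)=-\log p(x|y)$. The following table assigns to each of the four descriptions a cost $c_j$ at decoder $j$.
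\[
\begin{array}{c|cccc}
t & 1 & 2 & 3 & 4\\ \hline
\text{description } V_t & (Z_1,Z_2) & (X,Z_1) & (Y,Z_2) & (X,Y)\\
c_1(t) & a+b & a & \imath_1 & \imath_1\\
c_2(t) & a+b & \imath_2 & b & \imath_2
\end{array}
\]

\begin{definition}
For $\lambda\in[0,1]$ and $\bl=1-\lambda$, let
\begin{equation}
\rho_\lambda=\min\big\{a+b,\ \ \lambda a+\bl\imath_2,\ \ \lambda\imath_1+\bl b,\ \ \lambda\imath_1+\bl\imath_2\big\}.
\label{eq:rho}
\end{equation}
The \emph{generic rate} is $\Rg=\max_{0\le\lambda\le1}\E\,\rho_\lambda(X,Y)$.
\end{definition}

\begin{example}
\label{ex:uniform}
Let $X,Y$ be independent and uniform, so that $\imath_1=h_1:=\log|\cY|$ and $\imath_2=h_2:=\log|\cX|$. Suppose that $\max\{a,b\}<\min\{h_1,h_2\}$. The fourth term in \eqref{eq:rho} is then redundant. The second term decreases in $\lambda$ and the third increases. Equating them gives
\[
\Rg=\min\Big\{a+b,\ \frac{h_1h_2-ab}{h_1+h_2-a-b}\Big\}.
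\]
If $|\cX|=|\cY|=m$ and $k_1=k_2=k\le m$, then $\Rg=\min\{2\log k,\frac12\log(mk)\}$.
\end{example}

\section{Main results}
\label{sec:results}

The first theorem holds for every source. It shows that $\Rg$ is, up to a small additive term, both the largest and the typical value of $R^*$.

\begin{theorem}
\label{thm:main}
Fix the four alphabets and any distribution $p$.
\begin{enumerate}
\item[(i)] Every pair $(f,g)$ satisfies $R^*\le R_I\le\Rg+2$.
\item[(ii)] All but a fraction at most $1/N$ of the pairs $(f,g)$ satisfy
\begin{equation}
R^*\ge\Rg-3\log\log N-3 .
\label{eq:main}
\end{equation}
For these pairs, $P_e^{(n)}\to1$ for every sequence of codes with a fixed rate below the right side of \eqref{eq:main}.
\end{enumerate}
\end{theorem}

The exceptional set in part (ii) may depend on $p$. Outside it, $R_I-R^*\le3\log\log N+5$. We do not know whether this gap can be made a constant. When the output alphabets are very small, the additive term exceeds the rate itself. The next theorem covers that range as well.

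\begin{theorem}
\label{thm:ratio}
Consider a sequence of alphabets and distributions such that $N\to\infty$ and
\[
\frac{\min\{\imath_1(X,Y),\,\imath_2(X,Y)\}}{\log\log N}\to\infty\quad\text{in probability}.
\]
For a random pair $(f,g)$, both $R^*/\Rg$ and $R_I/\Rg$ converge to $1$ in probability.
\end{theorem}

Together with Example~\ref{ex:uniform}, this gives the following.

\begin{corollary}
Let $X,Y$ be independent and uniform on $m$ letters, and let $k_1=k_2=k$, where $2\le k=k(m)\le m$. For a random pair $(f,g)$, with probability tending to $1$ as $m\to\infty$,
\[
R^*=(1+o(1))\cdot
\begin{cases}
2\log k, & k\le m^{1/3},\\
\frac12\log(mk), & k\ge m^{1/3}.
\end{cases}
\]
\end{corollary}

Thus sending the two function values separately is asymptotically optimal up to $k=m^{1/3}$. Beyond that point it is asymptotically optimal to let each decoder learn the other source for half of the symbols. The cut-set bound is at most $\log k$ throughout.

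Our last result gives exact rates for a class of individual problems.

\begin{theorem}
\label{thm:exact}
Suppose that at most one $x$ and at most one $y$ are active.
\begin{enumerate}
\item[(i)] We have $R^*\ge\Rav$. If the problem is also symmetric, then $R^*=R_I=\Rav$.
\item[(ii)] For the problem in Example~\ref{ex:ternary}, $R^*=4/9$.
\end{enumerate}
\end{theorem}

\section{Proofs of the results}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{IEEEproof}[Proof of part (i)]
Let $T\in\{1,2,3,4\}$ be generated from $(X,Y)$ by a channel $p(t|x,y)$, and put $U=(T,V_T)$. Each decoder either finds its function value in $U$ or learns both sources. So $U$ is admissible.

We have $I(Y;U|X)\le H(U|X)\le2+H(V_T|X,T)$. For $t=1,2$, counting the possible values gives $H(V_t|X,T=t)\le c_1(t)$. For $t=3,4$, the variable $V_t$ is a function of $(X,Y)$, and nonnegativity of divergence gives
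\[
H(V_t|X,T=t)\le H(Y|X,T=t)\le\E[\imath_1\,|\,T=t].
\]
Hence $I(Y;U|X)\le2+\E c_1(T)$, and in the same way $I(X;U|Y)\le2+\E c_2(T)$. By the minimax theorem,
\[
\min_{p(t|x,y)}\ \max_{0\le\lambda\le1}\ \E\big[\lambda c_1(T)+\bl c_2(T)\big]=\max_{0\le\lambda\le1}\E\rho_\lambda=\Rg .
\]
This proves $R_I\le\Rg+2$.
\end{IEEEproof}

\begin{remark}
A natural attempt at part (ii) is a union bound over the decoders. For one message and $n=1$, there are $k_1^{|\cX|}k_2^{|\cY|}$ pairs of decoding rules, to be set against $|\cX||\cY|$ independent random cells. As $n$ grows, the number of rules grows doubly exponentially while the randomness stays fixed, so the argument fails. Indeed, there are randomly constructed games in which playing many copies jointly helps a great deal \cite{FV}. We will use the randomness only to prove one single letter inequality (Lemma~\ref{lem:random}). A deterministic argument (Lemma~\ref{lem:tensor}) then carries it to all block lengths.
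\end{remark}

We need some notation. Fix $\lambda\in(0,1)$, and let $r=1/\lambda$ and $q=1/\bl$, which are conjugate exponents. Norms and inner products use the counting measure. For a nonnegative matrix $D$, let $\|D\|$ be its operator norm on $\ell_q$. This is the least constant for which $\langle u,Dv\rangle\le\|D\|\,\|u\|_r\|v\|_q$ for all $u,v\ge0$. By H\"older's inequality,
\begin{equation}
W(x,y):=p(y|x)^\lambda\,p(x|y)^{\bl}\qquad\text{satisfies}\qquad\|W\|\le1 .
\label{eq:W}
\end{equation}
We will repeatedly use the following fact. Suppose that a map $F$ on nonnegative vectors, linear or not, satisfies $\|F(v)\|_q\le c\|v\|_q$. Then the same bound holds when $F$ acts on one argument of a function of several variables, with the other arguments frozen. To see this, sum the $q$-th powers over the frozen arguments. In particular, $\|D^{\otimes n}\|\le\|D\|^n$.

Let $\cA=\cX\times\cZ_1$ and $\cB=\cY\times\cZ_2$. The \emph{labelled matrix} of a nonnegative matrix $w$ on $\cX\times\cY$ is the matrix on $\cA\times\cB$ given by
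\[
K\big((x,z_1),(y,z_2)\big)=w(x,y)\,\one\{f(x,y)=z_1,\ g(x,y)=z_2\}.
\]
For nonnegative functions $u$ on $\cA^n$ and $v$ on $\cB^n$, define
\[
\|u\|_{r,1}=\Big(\sum_{x^n}\Big(\sum_{z_1^n}u(x^n,z_1^n)\Big)^r\Big)^{1/r},\qquad
\|v\|_{q,1}=\Big(\sum_{y^n}\Big(\sum_{z_2^n}v(y^n,z_2^n)\Big)^q\Big)^{1/q}.
\]
These are at least $\|u\|_r$ and $\|v\|_q$ respectively. Let $\theta(w)$ be the least $\theta\ge0$ such that
\begin{equation}
\langle u,K^{\otimes n}v\rangle\le\theta^n\,\|u\|_{r,1}\|v\|_{q,1}\qquad\text{for all $n\ge1$ and all $u,v\ge0$}.
\label{eq:theta}
\end{equation}
It is finite, since $\theta(w)\le\|K\|$.

\begin{lemma}
\label{lem:converse}
Let $\rho$ be any real function on $S_{XY}$. Put $w=2^\rho W$ on $S_{XY}$ and $w=0$ elsewhere. Then $P_e^{(n)}\to1$ for every sequence of codes of rate $R<\E\rho-\log\theta(w)$. In particular,
\[
R^*\ge\E\rho-\log\theta(w).
\]
\end{lemma}

\begin{IEEEproof}
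Write $\rho_n=\sum_{i=1}^n\rho(x_i,y_i)$. For a message $j$, let $I_j$ be the set of pairs $(x^n,y^n)$ of positive probability on which both $\psi_1(j,x^n)$ and $\psi_2(j,y^n)$ are correct. Take
\[
u(x^n,z_1^n)=p(x^n)^\lambda\,\one\{z_1^n=\psi_1(j,x^n)\},\qquad
v(y^n,z_2^n)=p(y^n)^{\bl}\,\one\{z_2^n=\psi_2(j,y^n)\}.
\]
Both mixed norms equal $1$. Since $p(x)^\lambda W(x,y)p(y)^{\bl}=p(x,y)$, inequality \eqref{eq:theta} becomes
\[
\sum_{(x^n,y^n)\in I_j}p(x^n,y^n)\,2^{\rho_n}\le\theta(w)^n .
\]
Every correctly decoded pair lies in some $I_j$. So for any $\tau$,
\[
1-P_e^{(n)}\le\Pr\{\rho_n<n\tau\}+2^{n(R-\tau)}\theta(w)^n .
\]
Choose $\tau$ with $R+\log\theta(w)<\tau<\E\rho$. Both terms then tend to zero.
\end{IEEEproof}

The next lemma is the main step. For a matrix $D$ on $\cX\times\cY$, let $\overline D$ be the matrix on $\cA\times\cB$ with $\overline D((x,z_1),(y,z_2))=D(x,y)$. The proof caps $Kv$ at $\overline Dv$, a truncation similar to the densification step of \cite{CFZ}.

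\begin{lemma}
\label{lem:tensor}
Let $K$ be the labelled matrix of $w$. Suppose that $D\ge0$, $\|D\|\le\mu$, $s>0$ and
\begin{equation}
\langle u,Kv\rangle\le\langle u,\overline Dv\rangle+s\,\|u\|_r\|v\|_q
\qquad\text{for all $u\ge0$ on $\cA$ and $v\ge0$ on $\cB$}.
\label{eq:onesided}
\end{equation}
Then $\theta=\theta(w)$ satisfies, for every $0<\eta<1$,
\begin{equation}
\theta\le s^\eta\theta^{1-\eta}+\mu(k_1k_2)^\eta .
\label{eq:selfbound}
\end{equation}
Consequently, $\theta\le s+2\mu(a+b)$.
\end{lemma}

\begin{IEEEproof}
For $v\ge0$ on $\cB$, define the functions
\[
P(v)=\min\{Kv,\overline Dv\},\qquad Q(v)=\max\{Kv-\overline Dv,\,0\}
\]
pointwise on $\cA$. They satisfy
\begin{equation}
Kv=P(v)+Q(v),\qquad 0\le P(v)\le\overline Dv,\qquad 0\le Q(v)\le Kv .
\label{eq:split}
\end{equation}
Taking $u=Q(v)^{q-1}$ in \eqref{eq:onesided} gives $\|Q(v)\|_q^q\le s\|Q(v)\|_q^{q-1}\|v\|_q$. Also $\|\overline D\|\le k_1^{1/q}k_2^{1/r}\mu$, because $\overline D$ is the tensor product of $D$ and the $k_1\times k_2$ all-ones matrix. Therefore
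\begin{equation}
\|Q(v)\|_q\le s\|v\|_q,\qquad\|P(v)\|_q\le\mu k_1k_2\|v\|_q .
\label{eq:norms}
\end{equation}

Now fix $n$, and let $u,v\ge0$ be functions on $\cA^n$ and $\cB^n$ with $\|u\|_{r,1}=\|v\|_{q,1}=1$. For $J\subseteq\{1,\ldots,n\}$, define a function $v^J$ on $\cA^n$ as follows. Start from $v$ and treat the coordinates $i=1,\ldots,n$ in this order. In coordinate $i$, with the other coordinates frozen, apply $P$ if $i\in J$ and apply $Q$ otherwise. Since $K$ is linear, it can be applied to each piece obtained so far, and \eqref{eq:split} splits the result in two. Induction on $i$ gives
\begin{equation}
K^{\otimes n}v=\sum_Jv^J .
\label{eq:decomp}
\end{equation}
We bound each $\langle u,v^J\rangle$ in two ways. Let $j=|J|$.

First, H\"older's inequality and \eqref{eq:norms} give
\begin{equation}
\langle u,v^J\rangle\le\|u\|_r\|v^J\|_q\le(\mu k_1k_2)^j\,s^{n-j}.
\label{eq:first}
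\end{equation}

Second, the matrices $K$ and $\overline D$ preserve pointwise order. So the inequalities in \eqref{eq:split} give, again by induction on $i$,
\[
v^J\le\big(\overline D^{\otimes J}\otimes K^{\otimes J^c}\big)v\qquad\text{pointwise}.
\]
Let $u_{x_J}$ be the function on $\cA^{J^c}$ obtained from $u$ by fixing the letters $x_J$ and summing over the function values in the coordinates of $J$. Define $v_{y_J}$ on $\cB^{J^c}$ in the same way. Then
\[
\sum_{x_J}\|u_{x_J}\|_{r,1}^r=\sum_{y_J}\|v_{y_J}\|_{q,1}^q=1 .
\]
The entries of $\overline D$ do not depend on the function values. Hence
\begin{align}
\langle u,v^J\rangle
&\le\sum_{x_J,y_J}D^{\otimes j}(x_J,y_J)\,\big\langle u_{x_J},K^{\otimes(n-j)}v_{y_J}\big\rangle\notag\\
&\le\theta^{n-j}\sum_{x_J,y_J}D^{\otimes j}(x_J,y_J)\,\|u_{x_J}\|_{r,1}\|v_{y_J}\|_{q,1}
\ \le\ \mu^j\theta^{n-j}.
\label{eq:second}
\end{align}
The middle step is \eqref{eq:theta} at block length $n-j$, and it is trivial when $j=n$.

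Take the geometric mean of \eqref{eq:first} and \eqref{eq:second} with weights $\eta$ and $1-\eta$, and sum over $J$. By \eqref{eq:decomp} and the binomial theorem,
\[
\langle u,K^{\otimes n}v\rangle\le\big(\mu(k_1k_2)^\eta+s^\eta\theta^{1-\eta}\big)^n .
\]
This holds for every $n$, and $\theta$ is the least constant in \eqref{eq:theta}. So \eqref{eq:selfbound} follows.

Finally, $s^\eta\theta^{1-\eta}\le\eta s+(1-\eta)\theta$. Since $\theta$ is finite, we obtain $\theta\le s+\mu(k_1k_2)^\eta/\eta$. The choice $\eta=1/(a+b)$ gives the last assertion.
\end{IEEEproof}

We now verify \eqref{eq:onesided} for random functions. The proof is a discrepancy argument in the manner of \cite{FKS}.

\begin{lemma}
\label{lem:random}
Let $0<\delta\le1$, and let $w$ be a fixed matrix with
\begin{equation}
0\le w(x,y)\le\min\Big\{1,\ \big(k_1p(y|x)\big)^\lambda,\ \big(k_2p(x|y)\big)^{\bl}\Big\}.
\label{eq:wbound}
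\end{equation}
For a random pair $(f,g)$, with probability at least $1-1/N$, inequality \eqref{eq:onesided} holds with
\[
D=\frac{(1+\delta)\,w}{k_1k_2},\qquad s=\frac{5(\log N)^3}{\delta}.
\]
\end{lemma}

\begin{IEEEproof}
Let $\xi$ be a sum of independent random variables with values in $[0,1]$. For $0<\delta\le1$ we have $\E e^{\delta\xi}\le e^{(e^\delta-1)\E\xi}\le e^{\delta(1+\delta)\E\xi}$. Hence
\begin{equation}
\Pr\{\xi>(1+\delta)\E\xi+t/\delta\}\le e^{-t}.
\label{eq:chernoff}
\end{equation}
Put $L=\ln N>2$ and $\ell=\lceil\log N\rceil$, and note that $|\cA|,|\cB|\le N/4$. For $0\le j<\ell$, let $K_j$ and $\overline D_j$ be the parts of $K$ and $\overline D$ that come from the cells with $2^{-j-1}<w(x,y)\le2^{-j}$. For $A\subseteq\cA$ and $B\subseteq\cB$, let
\[
\Delta_j(A,B)=\big\langle\one_A,(K_j-\overline D_j)\one_B\big\rangle .
\]

\emph{Step 1: two likely events.} For $\alpha=(x,z_1)$,
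\[
\sum_{\beta}K(\alpha,\beta)^r=\sum_yw(x,y)^r\,\one\{f(x,y)=z_1\}.
\]
By \eqref{eq:wbound}, this is a sum of independent variables in $[0,1]$ whose mean is at most $\sum_yp(y|x)=1$. The columns behave in the same way with exponent $q$. Apply \eqref{eq:chernoff} with $1$ in place of $\delta$ and with $t=3L$. Except with probability at most $(N/2)N^{-3}$, we obtain
\begin{equation}
\max_\alpha\sum_\beta K(\alpha,\beta)^r\le4L,\qquad\max_\beta\sum_\alpha K(\alpha,\beta)^q\le4L .
\label{eq:degree}
\end{equation}

Next, $2^j\langle\one_A,K_j\one_B\rangle$ is a sum of independent variables in $[0,1]$, one for each cell. Its mean is $2^j\langle\one_A,\overline D_j\one_B\rangle/(1+\delta)$. Apply \eqref{eq:chernoff} with $t=2L(|A|+|B|)$, and take a union bound over $j$ and over nonempty $A,B$. Except with probability at most
\[
\ell\,\Big(\sum_{i\ge1}(N/4)^iN^{-2i}\Big)^2=\frac{\ell}{(4N-1)^2}\le\frac1{9N},
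\]
we obtain
\begin{equation}
\Delta_j(A,B)\le2^{-j}\,\frac{2L}{\delta}\,(|A|+|B|)\qquad\text{for all }j,A,B .
\label{eq:disc}
\end{equation}
The two failure probabilities add up to less than $1/N$. From now on we assume \eqref{eq:degree} and \eqref{eq:disc}.

\emph{Step 2: indicator functions.} Suppose that $|A|\ge|B|$. By \eqref{eq:disc},
\[
\Delta_j(A,B)\le2^{-j}(4L/\delta)|A| .
\]
Every nonzero entry of $K_j$ exceeds $2^{-j-1}$. So the column bound in \eqref{eq:degree} gives
\[
\Delta_j(A,B)\le\langle\one_A,K_j\one_B\rangle\le2^{(j+1)(q-1)}\,4L\,|B| .
\]
Take the geometric mean of these two upper bounds with weights $\lambda$ and $\bl$. Since $(q-1)\bl=\lambda$, the powers of $2^j$ cancel, and
\begin{equation}
\Delta_j(A,B)\le\frac{8L}{\delta}\,|A|^\lambda|B|^{\bl}.
\label{eq:sets}
\end{equation}
If $|A|<|B|$, we reach \eqref{eq:sets} in the same way, using the row bound and $(r-1)\lambda=\bl$.

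\emph{Step 3: general functions.} Let $u_1\ge u_2\ge\cdots$ be the values of a function $u\ge0$ on $\cA$. By H\"older's inequality,
\[
\int_0^\infty|\{u>\sigma\}|^\lambda\,d\sigma
=\sum_iu_i\big(i^\lambda-(i-1)^\lambda\big)
\le\sum_iu_i\,i^{\lambda-1}
\le\|u\|_r\Big(\sum_{i\le N/4}\frac1i\Big)^{\bl}\le L^{\bl}\|u\|_r .
\]
Similarly, $\int_0^\infty|\{v>\tau\}|^{\bl}\,d\tau\le L^\lambda\|v\|_q$. Integrating \eqref{eq:sets} over the level sets of $u$ and $v$ gives
\[
\big\langle u,(K_j-\overline D_j)v\big\rangle\le\frac{8L^2}{\delta}\|u\|_r\|v\|_q .
\]
The matrix $K-\sum_jK_j$ has at most $N$ nonzero entries, each at most $1/N$. Its contribution is therefore at most $\|u\|_\infty\|v\|_\infty\le\|u\|_r\|v\|_q$. Since $\sum_j\overline D_j\le\overline D$, inequality \eqref{eq:onesided} holds with the constant $8\ell L^2/\delta+1$. As $\log N\ge4$, we have $\ell\le\frac54\log N$, and this constant is at most $5(\log N)^3/\delta$.
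\end{IEEEproof}

\begin{IEEEproof}[Proof of part (ii)]
By continuity, there is $\lambda\in(0,1)$ with $\E\rho_\lambda\ge\Rg-\frac12$. Let $w=2^{\rho_\lambda}W$. This matrix does not depend on $(f,g)$. The last three terms in \eqref{eq:rho} give \eqref{eq:wbound}, and the first gives $w\le k_1k_2W$.

Apply Lemma~\ref{lem:random} with $\delta=1$. The resulting matrix $D$ is at most $2W$, so $\|D\|\le2$ by \eqref{eq:W}. By Lemma~\ref{lem:tensor}, with probability at least $1-1/N$,
\[
\theta(w)\le5(\log N)^3+4(a+b)\le\tfrac{21}{4}(\log N)^3 .
\]
Here we used $a+b\le\log N$ and $\log N\ge4$. Since $\log\frac{21}4<\frac52$, both assertions follow from Lemma~\ref{lem:converse}.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:ratio}}

By passing to subsequences, it suffices to treat two cases.

\emph{Case 1: $(a+b)/\log\log N\to\infty$.} Taking $\lambda=1$ and $\lambda=0$ in \eqref{eq:rho} gives
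\[
\Rg\ge\max\big\{\E\min\{a,\imath_1\},\ \E\min\{b,\imath_2\}\big\}.
\]
So $\Rg/\log\log N\to\infty$, and the result follows from Theorem~\ref{thm:main}.

\emph{Case 2: $a+b=O(\log\log N)$.} Let $\lambda=\frac12$ and $\gamma=(\log N)^4$. Call a cell of $S_{XY}$ \emph{good} if $\min\{\imath_1,\imath_2\}\ge2\log(\gamma k_1k_2)$. By hypothesis, the good cells have probability $1-o(1)$. On them $\rho_{1/2}=a+b$, and everywhere $0\le\rho_\lambda\le a+b$. Thus $\Rg=(1-o(1))(a+b)$. The choice $U=(Z_1,Z_2)$ gives $R^*\le R_I\le a+b$. It remains to bound $R^*$ from below.

Let $\rho=a+b$ on the good cells and $\rho=0$ on the others. Write $w=2^\rho W=w'+w''$, where $w'$ is the part on the good cells. By the definition of a good cell,
\[
\gamma w'(x,y)\le\min\big\{p(y|x)^{1/2},\ p(x|y)^{1/2}\big\}.
\]
So $\gamma w'$ satisfies \eqref{eq:wbound}. Fix $\delta\in(0,1)$, apply Lemma~\ref{lem:random} to $\gamma w'$, and divide the resulting inequality by $\gamma$. The labelled matrix of $w''$ is entrywise at most $\overline{w''}$. Adding the two parts, we find that with probability at least $1-1/N$, inequality \eqref{eq:onesided} holds for $w$ with
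\[
D=(1+\delta)W,\qquad s=\frac{5}{\delta\log N}.
\]
Now use \eqref{eq:selfbound} with $\eta=\delta$. If $\theta(w)\ge1$, then $\theta(w)^{1-\delta}\le\theta(w)$. So in all cases, once $s<1$,
\[
\theta(w)\le\frac{(1+\delta)(k_1k_2)^\delta}{1-s^\delta}.
\]
We have $s\to0$ and $\log(1+\delta)\le2\delta\le\delta(a+b)$. Lemma~\ref{lem:converse} therefore gives $R^*\ge(1-2\delta-o(1))(a+b)$. Since $\delta$ is arbitrary, the proof is complete. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:exact}}

In this subsection $\lambda=\frac12$, so $\|\cdot\|$ is the spectral norm. For a set $I$ of cells, $w\one_I$ denotes $w$ with the entries outside $I$ replaced by zero. We bound $\theta(w)$ by an orthonormal representation, as in \cite{Lovasz,FL}. The vectors are built by a completion step like the one in Parrott's theorem \cite{Parrott}.

\begin{lemma}
\label{lem:vectors}
Suppose that at most one $x$ and at most one $y$ are active. Let $w\ge0$ be supported on $S_{XY}$. If $\|w\one_I\|\le1$ for every independent set $I$ of $G$, then $\theta(w)\le1$.
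\end{lemma}

\begin{IEEEproof}
Choose $x_0$ and $y_0$ so that no other letter is active. Given $(z_1,z_2)$, delete from $S_{XY}$ the cells of row $x_0$ with $f\ne z_1$ and the cells of column $y_0$ with $g\ne z_2$. The remaining set $I$ is independent. So $M_{z_1z_2}:=w\one_I$ has norm at most $1$, and
\[
\begin{pmatrix}\mathrm{Id}&M_{z_1z_2}\\ M_{z_1z_2}^{\mathsf T}&\mathrm{Id}\end{pmatrix}
\]
is positive semidefinite. It is thus the Gram matrix of two orthonormal families $(\xi_x)_{x\in\cX}$ and $(\zeta_y)_{y\in\cY}$.

The inner products among the vectors with $x\ne x_0$ and $y\ne y_0$ do not depend on $(z_1,z_2)$. After an isometry, we may take these vectors to be the same for all $(z_1,z_2)$. Let $\mathcal V$ be their span. The inner products of $\xi_{x_0}$ with them depend only on $z_1$. Hence so does the projection $\xi'_{z_1}$ of $\xi_{x_0}$ onto $\mathcal V$. In the same way, the projection $\zeta'_{z_2}$ of $\zeta_{y_0}$ depends only on $z_2$. The Cauchy--Schwarz inequality for the components orthogonal to $\mathcal V$ gives
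\begin{equation}
M_{z_1z_2}(x_0,y_0)\le\langle\xi'_{z_1},\zeta'_{z_2}\rangle+\sqrt{1-\|\xi'_{z_1}\|_2^2}\,\sqrt{1-\|\zeta'_{z_2}\|_2^2}.
\label{eq:corner}
\end{equation}
Take one unit vector $e$ orthogonal to $\mathcal V$, and set
\[
\xi_{(x_0,z_1)}=\xi'_{z_1}+\sqrt{1-\|\xi'_{z_1}\|_2^2}\;e,\qquad
\zeta_{(y_0,z_2)}=\zeta'_{z_2}+\sqrt{1-\|\zeta'_{z_2}\|_2^2}\;e .
\]
For $x\ne x_0$ and $y\ne y_0$, set $\xi_{(x,z_1)}=\xi_x$ and $\zeta_{(y,z_2)}=\zeta_y$. All these are unit vectors. The vectors $\xi_{(x,z_1)}$ with different $x$ are orthogonal, and so are the vectors $\zeta_{(y,z_2)}$ with different $y$. For $\alpha=(x,z_1)$ and $\beta=(y,z_2)$,
\[
\langle\xi_\alpha,\zeta_\beta\rangle\ge M_{z_1z_2}(x,y)\ge K(\alpha,\beta)\ge0 .
\]
The first inequality is \eqref{eq:corner} at $(x_0,y_0)$ and is an equality elsewhere.

Let $\xi_{\alpha^n}=\bigotimes_i\xi_{\alpha_i}$ and $\zeta_{\beta^n}=\bigotimes_i\zeta_{\beta_i}$. For $u,v\ge0$,
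\[
\langle u,K^{\otimes n}v\rangle\le\Big\langle\sum_{\alpha^n}u(\alpha^n)\xi_{\alpha^n},\ \sum_{\beta^n}v(\beta^n)\zeta_{\beta^n}\Big\rangle .
\]
In the first sum, terms with different $x^n$ are orthogonal. Applying the triangle inequality for each fixed $x^n$, we see that this sum has length at most $\|u\|_{2,1}$. Likewise the second has length at most $\|v\|_{2,1}$. This proves \eqref{eq:theta} with $\theta=1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of part (i)]
For a distribution $\sigma$ on $S_{XY}$, let $\Psi(\sigma)=\frac12[H_\sigma(Y|X)+H_\sigma(X|Y)]$. Let $\Phi(\sigma)$ be the supremum of $\sum_jt_j\Psi(\sigma_j)$ over finite convex combinations $\sigma=\sum_jt_j\sigma_j$ in which each $\sigma_j$ is supported on an independent set. The function $\Phi$ is bounded and concave, and $\Rav=\Psi(p)-\Phi(p)$.

The point $p$ lies in the relative interior of the simplex, so $\Phi$ has a supporting affine function there. In other words, there is $w>0$ on $S_{XY}$ such that
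\begin{equation}
\Phi(\sigma)\le-\E_\sigma\log w\quad\text{for all $\sigma$, with equality at $\sigma=p$}.
\label{eq:support}
\end{equation}
Let $I$ be a nonempty independent set, let $M=w\one_I$, and let $t=\|M\|$. There are nonnegative unit vectors $u,v$ with $Mv=tu$ and $M^{\mathsf T}u=tv$. Then $\sigma(x,y)=u(x)M(x,y)v(y)/t$ is a distribution on $I$ with marginals $u^2$ and $v^2$. Therefore
\[
\Phi(\sigma)\ge\Psi(\sigma)=\E_\sigma\log\frac{u(X)v(Y)}{\sigma(X,Y)}=\log t-\E_\sigma\log w .
\]
By \eqref{eq:support}, $t\le1$. Lemma~\ref{lem:vectors} now gives $\theta(w)\le1$. Lemma~\ref{lem:converse} with $\rho=\log w+\frac12(\imath_1+\imath_2)$ gives
\[
R^*\ge\E\rho=\Psi(p)-\Phi(p)=\Rav .
\]

Suppose next that the problem is symmetric. Take a channel from cells to independent sets that attains $\Rav$. Its image under the symmetry is admissible and has the two conditional mutual informations exchanged. Both are convex in the channel. So for the average of the two channels, both are at most $\Rav$. Hence $R^*\le R_I\le\Rav$.
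\end{IEEEproof}

\begin{IEEEproof}[Proof of part (ii)]
List the rows in the order $x=0,1,2$ and the columns in the order $y=1,0,2$. The active row and column then come first. Define a binary $U$ and a matrix $w$ by
\[
\Pr\{U=1\,|\,x,y\}=\begin{pmatrix}0&1&0\\[2pt] 1&\frac34&\frac12\\[2pt] 0&\frac12&\frac14\end{pmatrix},
\qquad
w=\frac13\begin{pmatrix}\frac32&2&\sqrt2\\[2pt] 2&1&\frac2{\sqrt3}\\[2pt] \sqrt2&\frac2{\sqrt3}&1\end{pmatrix}.
\]
The variable $U$ determines $f$ in the first row and $g$ in the first column, so it is admissible. Let $h$ be the binary entropy function. Using $h(\frac13)=\log3-\frac23$ and $h(\frac14)=2-\frac34\log3$, we get
\[
I(Y;U|X)=I(X;U|Y)=\tfrac13\big[h(\tfrac13)+2h(\tfrac14)\big]-\tfrac19\big[2+2h(\tfrac14)\big]=\tfrac49 .
\]
Thus $R^*\le R_I\le\frac49$.

The graph has four maximal independent sets. The corresponding matrices $w\one_I$ are
\[
M_1=\frac13\begin{pmatrix}0&2&0\\ 2&1&\frac2{\sqrt3}\\ 0&\frac2{\sqrt3}&1\end{pmatrix},\quad
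M_2=\frac13\begin{pmatrix}\frac32&0&\sqrt2\\ 0&1&\frac2{\sqrt3}\\ \sqrt2&\frac2{\sqrt3}&1\end{pmatrix},\quad
M_3=\frac13\begin{pmatrix}0&2&0\\ 0&1&\frac2{\sqrt3}\\ \sqrt2&\frac2{\sqrt3}&1\end{pmatrix},
\]
and $M_3^{\mathsf T}$. The symmetric matrices $M_1$ and $M_2$ fix the positive vectors $(2,3,\sqrt3)$ and $(2\sqrt2,\sqrt3,3)$ respectively. By the Perron--Frobenius theorem, both have norm $1$. Further,
\[
27\,M_3M_3^{\mathsf T}=\begin{pmatrix}12&6&4\sqrt3\\ 6&7&4\sqrt3\\ 4\sqrt3&4\sqrt3&13\end{pmatrix}
\]
has all row sums below $27$, so $\|M_3\|<1$. Deleting entries of a nonnegative matrix cannot increase its norm. Hence Lemma~\ref{lem:vectors} gives $\theta(w)\le1$.

Every entry of $W$ equals $\frac13$, so $w=2^\rho W$ with $\rho=\log(3w)$. The nine entries of $3w$ have product $16$. By Lemma~\ref{lem:converse}, $R^*\ge\E\rho=\frac19\log16=\frac49$.
\end{IEEEproof}

\end{document}
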